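# HOW MANY BANDWIDTHS DOES LOCAL BANDWIDTH CHOICE REQUIRE?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Eubank and Schucany select a local bandwidth by fitting a bias curve to kernel estimates computed on a predetermined grid of bandwidths, and they leave the design of the grid open. We find the best exponent of relative convergence that any rule can obtain from a nonrandom grid of a given size, with spacings at least $(\log n)/n$. The setting is an equispaced design, a standard polynomial kernel and a known error variance, with normal errors for the lower bounds. The regression function has nondegenerate bias, and its Taylor remainder is a bounded signed mixture of real powers.

With about $\lambda\log n$ bandwidths, the minimax exponent is given by arc length on an ellipse whose eccentricity depends only on $\lambda$. For the exact mean square optimal bandwidth, the exponent rises strictly from the limiting exponent of Eubank and Schucany at $\lambda=0$ to that of the best unrestricted rule at $\lambda=\infty$. The latter is at least $.10525$, even for a class on which the usual asymptotically optimal bandwidth cannot be estimated at any polynomial rate.

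KEY WORDS: elliptic integrals; local bandwidth selection; minimax lower bound; Müntz polynomials; Richardson extrapolation.

## 1. INTRODUCTION

One way to select a local bandwidth is to measure the bias of a smoother at several large bandwidths and extrapolate to the bandwidth at which bias and variance balance. This was proposed by Eubank and Schucany (1990) and developed by Schucany (1995) and Ruppert (1997). In this paper we ask how much such a method can gain from a better grid and a better fit.

Suppose that
$$Y_i=m(i/n)+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent and identically distributed with mean zero and variance $\sigma^2>0$. Fix $t\in(0,1)$, put $\bar h=\min(t,1-t)$, and let
$$\hat m_h(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-i/n}{h}\Big)Y_i,\qquad 0<h\le\bar h .$$
Here $K$ is a symmetric kernel of even order $p$ supported on $[-1,1]$. Write $Q=\int K^2$, $M(\beta)=\int|u|^\beta K(u)\,du$ and $D=M(p)m^{(p)}(t)/p!$.

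A selector has two natural targets. The *exact* optimum $h_t^\circ$ is any minimizer of $E\{\hat m_h(t)-m(t)\}^2$ over $n^{-1/2}\le h\le\bar h$. Its *asymptotic* version is
$$h_t^*=\Big[\frac{\sigma^2Q}{2pnD^2}\Big]^{1/(2p+1)}.\tag{1.1}$$

Eubank and Schucany assume that $m^{(p)}$ is Lipschitz of order $\gamma$. With a fixed number of bandwidths they estimate $h_t^*$ to relative error $O_P(n^{-\kappa})$, for any $\kappa$ below
$$\frac{\gamma}{2(p+\gamma)+1}.\tag{1.2}$$
They suggest that their rates may be inherent in the problem, and they list the choice of grid and of fitting method as open questions. Over a whole Lipschitz ball (1.2) cannot be improved, since it is the optimal exponent for estimating $m^{(p)}(t)$ (Stone, 1980). Hall (1993), Fan, Hall, Martin and Patil (1996) and Hazelton (1999) also analyze local selectors under conditions on derivatives. We know of no earlier lower bound for this problem that accounts for the number of bandwidths used.

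Fitting a power law to the bias is most natural when the departures from that law are themselves powers. We therefore study the subclass in which the Taylor remainder is a mixture of unknown real powers of degree at least $p+\gamma$. Under the assumptions of Section 2 we prove that (1.2) remains optimal on this subclass for rules that use $o(\log n)$ predetermined bandwidths. With $\lambda\log n$ bandwidths it can be beaten, and we find the optimal exponent and a grid that attains it for every $\lambda$. For small $\gamma$ the two targets have different exponents.

The closest analytic work is that of Brown and Grabovsky (2024). They obtain an arcsine exponent for extrapolating a completely monotone function from a whole interval to a fixed point, and our exponent for $h_t^*$ at $\lambda=\infty$ is of the same type. The new features here are the budget on the number of evaluations and the target $h_t^\circ$, which depends on the bias at a point that moves with $n$. Oates et al. (2024) treat extrapolation in a different model, based on reproducing kernels.

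Several tools are borrowed. For two-point bounds see Donoho and Liu (1991), and for their use with complex analysis see Polyanskiy and Wu (2019). We also use classical facts about Müntz polynomials (Borwein and Erdélyi, 1995), discretization of weighted potentials (Saff and Totik, 1997), and zero counting as in the theory of optimal sampling (Pinkus, 1985).

Section 2 describes the function class, the grids and the selectors. The theorem is stated and proved in Section 3. Section 4 gives numerical values, and Section 5 contains closing remarks.

## 2. GRIDS AND SELECTORS

Throughout, $K(u)=(1-u^2)^qP(u^2)$ on $[-1,1]$, where $q\ge1$ is an integer and $P$ is the polynomial of degree $p/2-1$ that makes $K$ a kernel of order $p$ (cf. Müller, 1984). This covers the Epanechnikov, biweight and triweight kernels and their usual higher order versions. The function $M$ is rational, is $O(\beta^{-q-1})$ at infinity, and vanishes at $2,4,\dots,p-2$. Counting degrees gives
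$$M(\beta)=C_K\prod_{i=1}^{p/2-1}(\beta-2i)\Big/\prod_{i=0}^{q+p/2-1}(\beta+2i+1),\qquad C_K\ne0.\tag{2.1}$$

Let $b(h)=\int K(u)m(t+hu)\,du-m(t)$. Fix $0\le\gamma\le1$ and constants $L,\ell$ with $0<\ell<L|M(p)|$. The class $\mathcal M_\gamma$ consists of the functions on $[0,1]$ of the form
$$m(t\pm u)=\sum_{j=0}^pa_j(\pm u)^j+\int u^\beta\mu_\pm(d\beta),\qquad u\ge0,\tag{2.2}$$
where $\mu_\pm$ are signed measures on $[p+\gamma,\infty)\setminus\{p\}$ and
$$\sum_j|a_j|+\|\mu_+\|+\|\mu_-\|\le L,\qquad |b(h)|\ge\ell h^p\quad(0<h\le\bar h).\tag{2.3}$$
The norm is total variation. The second condition is a uniform version of $m^{(p)}(t)\neq0$ and excludes bandwidths with zero bias.

Since $u\le\max(t,1-t)<1$, the derivatives of $m$ up to order $p$ are continuous and uniformly bounded. For $\gamma>0$, $m^{(p)}$ is uniformly Lipschitz of order $\gamma$. Subject to (2.3), the class contains power series, series in fractional powers and continuous mixtures of powers.

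A *grid* of size $k_n$ is a nonrandom set of bandwidths with
$$0=h_0<h_1<\dots<h_{k_n}\le\bar h,\qquad h_j-h_{j-1}\ge(\log n)/n.\tag{2.4}$$
A *grid rule* is any measurable function of $\hat m_{h_1}(t),\dots,\hat m_{h_{k_n}}(t)$. Both the grid and the rule may depend on $n,t,K,\sigma,\gamma,L$ and $\ell$.

The bias estimate implemented by Eubank and Schucany is a multiple of $\hat m_{h/.671}(t)-\hat m_h(t)$. With $\sigma$ known, their selector is therefore a grid rule of bounded size whenever these bandwidths satisfy (2.4).

The answer is expressed through an ellipse with major semiaxis 1 and eccentricity $\theta\in[0,1]$. Its arc length over $[0,u]$ is
$$\mathcal E_\theta(u)=\int_0^u\Big(\frac{1-\theta^2y^2}{1-y^2}\Big)^{1/2}dy .$$
Given $\lambda\in[0,\infty]$, define $\theta$ by
$$\lambda=\frac1{2\pi\mathcal E_\theta(1)}\int_1^{1/\theta}\Big(\frac{1-\theta^2y^2}{y^2-1}\Big)^{1/2}dy.\tag{2.5}$$
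In the usual notation for complete elliptic integrals of modulus $\theta$, the right side is $(\mathsf K'-\mathsf E')/(2\pi\mathsf E)$. By Legendre's relation its derivative is $-1/(4\theta\mathsf E^2)$. Hence $\theta$ decreases continuously from 1 to 0 as $\lambda$ increases from 0 to $\infty$. Set
$$N=\log n,\qquad c=p+\tfrac12,\qquad d=c+\gamma,\qquad\rho=c/d,$$
$$A_\lambda(u)=\frac{\mathcal E_\theta(u)}{\mathcal E_\theta(1)},\qquad\alpha_\lambda=\frac{\theta}{2d\,\mathcal E_\theta(1)}.$$
Then $A_0(u)=u$ and $A_\infty(u)=(2/\pi)\arcsin u$, while $\alpha_\lambda$ decreases from $1/(2d)$ to 0.

We now describe the selectors for $k_n/N\to\lambda\in(0,\infty)$. Put $k=k_n-2$ and $\tau=\alpha_\lambda N$. The density
$$\varphi(z)=\frac1{2\pi d\,\mathcal E_\theta(1)}\Big(\frac{d^2-\theta^2z^2}{z^2-d^2}\Big)^{1/2},\qquad d<z<d/\theta,$$
has total mass $\lambda$. Define
$$\int_d^{z_l}\varphi=\frac{l\lambda}{k}\quad(1\le l\le k),\qquad Z=\{\tfrac12,c,z_1,\dots,z_k\}.\tag{2.6}$$
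Choose $k_n$ points $s_j\ge\tau$ that maximize $|\det(e^{-\zeta s_j})_{\zeta\in Z,\,j}|$, and use the bandwidths $h_j=e^{-s_j}$. The maximum is attained because the determinant tends to zero when any $s_j\to\infty$. Solve the linear system
$$\hat m_{h_j}(t)=\sum_{\zeta\in Z}\hat a_\zeta h_j^{\zeta-1/2},\qquad j=1,\dots,k_n,\tag{2.7}$$
and put $\hat D=\hat a_c$ and $\hat b(h)=\sum_{\zeta\ne1/2}\hat a_\zeta h^{\zeta-1/2}$. This is Richardson extrapolation, with exponents chosen for stability.

The selector $\hat h_t^*$ is (1.1) with $\hat D$ in place of $D$, defined arbitrarily if $\hat D=0$. The selector $\hat h_t^\circ$ is the smallest minimizer of $\sigma^2Q/(nh)+\hat b(h)^2$ over $N^{-1}\le n^{1/(2c)}h\le N$.

## 3. ASYMPTOTIC PROPERTIES

Let $h_t$ be either target. We call $\kappa$ the *optimal exponent* of a family of rules if the following two statements hold for every $\eta>0$.

(U) Some rule in the family satisfies $\sup_{m\in\mathcal M_\gamma}\Pr(|\hat h/h_t-1|>n^{-\kappa+\eta})\to0$ for every error law with mean zero and variance $\sigma^2$.

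(L) With normal errors, every rule in the family satisfies $\liminf_n\sup_{m\in\mathcal M_\gamma}\Pr(|\hat h/h_t-1|>n^{-\kappa-\eta})\ge1/2$.

**Theorem.** *Let $K$ and $\mathcal M_\gamma$, $0\le\gamma\le1$, be as in Section 2, let $\sigma$ be known, and define*
$$\kappa^*(\lambda)=\tfrac12\{1-A_\lambda(\rho)\},\qquad\kappa^\circ(\lambda)=\tfrac12\max_{0\le u\le1}\{u-A_\lambda(\rho u)\}.\tag{3.1}$$

*(i) Suppose that $k_n\ge2$ and $k_n/\log n\to\lambda\in[0,\infty]$. Among grid rules with at most $k_n$ bandwidths, the optimal exponent is $\kappa^*(\lambda)$ for $h_t^*$ and $\kappa^\circ(\lambda)$ for $h_t^\circ$. For $0<\lambda<\infty$ the selectors of Section 2 attain these exponents whenever they are positive, and their grid lies in $[n^{-\alpha_\lambda/\theta-o(1)},n^{-\alpha_\lambda}]$.*

*(ii) For $0<\lambda\le\infty$, the same exponents are optimal among all rules based on the responses with $|i/n-t|\le n^{-\alpha_\lambda}$. For $\lambda=\infty$ this is the family of all rules.*

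At $\lambda=0$ both exponents equal $(1-\rho)/2$, which is (1.2). Thus no placement of $o(\log n)$ bandwidths, and no generalized, robust or nonlinear fit to them, improves that exponent.

If $\lambda_1<\lambda_2$, the ratio $A_{\lambda_1}'/A_{\lambda_2}'$ is strictly decreasing, so $A_{\lambda_1}>A_{\lambda_2}$ on $(0,1)$. Hence $\kappa^\circ$ is strictly increasing in $\lambda$, and so is $\kappa^*$ when $\gamma>0$. In these cases any positive $\lambda$ improves on (1.2), and no finite $\lambda$ matches the unrestricted exponent.

By part (ii), a budget of $\lambda\log n$ bandwidths gives the same exponents as all the data within $n^{-\alpha_\lambda}$ of $t$. Also, $\alpha_\lambda/\theta<1/(2d)$ for $0<\lambda<\infty$. Every bandwidth in our grid is therefore larger, by a power of $n$, than those allowed in the theorem of Eubank and Schucany.

Both exponents are continuous in $(\lambda,\gamma)$. Since $\rho\ge5/7$ and $u-A_\infty(5u/7)$ increases on $[0,1]$,
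$$\kappa^*(\lambda)\le\kappa^\circ(\lambda)\le\pi^{-1}\arccos(5/7)<1/4.\tag{3.2}$$

**Proof of Theorem.** We use four lemmas. Lemma 3 is the one that handles an arbitrary grid. Constants and $o(1)$ terms do not depend on $m$ or on the location of the grid.

For a finite set $S$ of positive numbers, let $V_S$ be the real span of the functions $e^{-\zeta s}$, $\zeta\in S$, and put
$$\Sigma_S=\sum_{\zeta\in S}\zeta,\qquad\Phi_S(z)=e^{-\tau z}\prod_{\zeta\in S}\frac{\zeta-z}{\zeta+z}.$$
The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[\tau,\infty)$. For $v\in V_S$,
$$\|v'\|_\infty\le11\,\Sigma_S\|v\|_\infty,\qquad\|v\|_\infty\le10\,\Sigma_S^{1/2}\|v\|_2.\tag{3.3}$$
The first inequality is due to Newman (1976). It implies the second, because $|v|\ge\|v\|_\infty/2$ on an interval of length $1/(22\Sigma_S)$. We write $v_x$ for the sum of the terms of $v$ with $\zeta>x$.

**Lemma 1.** *Let $S\subset[1/2,\infty)$ and $v=\sum a_\zeta e^{-\zeta s}\in V_S$.*

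*(a) $|a_\zeta|\le\|v\|_2/|\Phi_S'(\zeta)|$.*

*(b) For $x>0$, $x\notin S$ and $s\ge\tau$,*
$$|v_x(s)|+|v_x'(s)|\le C\,\Sigma_S^{3/2}\|v\|_2\,e^{-xs}/|\Phi_S(x)|.$$

*(c) For $z>0$, $z\notin S$, let $r_z$ be $e^{-zs}$ minus its orthogonal projection on $V_S$. Then $\|r_z\|_2=|\Phi_S(z)|/\sqrt{2z}$, and for $0<x<\min(S\cup\{z\})$,*
$$\int_\tau^\infty e^{xs}r_z(s)\,ds=\frac{\Phi_S(z)}{(z-x)\Phi_S(x)}.$$

*Proof.* By translation we may take $\tau=0$. Let $R(w)=\sum a_\zeta/(\zeta-w)$. The rational function $\Phi_SR$ vanishes at infinity and has poles only in the left half-plane, and $|\Phi_S|=1$ on the imaginary axis. So $\Phi_SR$ is the Laplace transform of a function of norm $\|v\|_2$. Its modulus at $\zeta$ is $|a_\zeta\Phi_S'(\zeta)|$, and the Cauchy–Schwarz inequality gives (a).

As a function of $y$, $R(x+iy)$ is the Fourier transform of the function equal to $e^{xs}v_x(s)$ for $s>0$ and to $e^{xs}\{v_x(s)-v(s)\}$ for $s<0$. Factor by factor, $|\Phi_S(x+iy)|\ge|\Phi_S(x)|$. Plancherel's theorem now gives $\|e^{xs}v_x\|_2\le\|v\|_2/|\Phi_S(x)|$. Applying (3.3) to $e^{xs}v_x$ proves (b).

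The function $R$ belonging to $r_z$ vanishes at infinity and, by orthogonality, at each $-\zeta$ with $\zeta\in S$. Its poles are simple and its principal part at $z$ is $1/(z-w)$. It therefore equals $\Phi_S(z)/\{(z-w)\Phi_S(w)\}$. This and Plancherel's theorem give (c). □

Now let $0<\lambda<\infty$, $k/N\to\lambda$ and $\tau=\alpha_\lambda N$. Take $z_l$ and $Z$ from (2.6), and write $\Phi=\Phi_{\{z_1,\dots,z_k\}}$ and $U(x)=A_\lambda(x/d)/2$ for $0\le x\le d$.

**Lemma 2.** *For fixed $x\in(0,d)$ we have $|\Phi(x)|=n^{-U(x)+o(1)}$. Moreover,*
$$\sup_{z\ge d}z^2|\Phi(z)|\le n^{-1/2+o(1)},\qquad\min_l|\Phi'(z_l)|\ge n^{-1/2-o(1)}.$$

*Proof.* Let $\xi(z)=\alpha_\lambda\{(z^2-d^2/\theta^2)/(z^2-d^2)\}^{1/2}$, with the principal root. This function is even, is analytic off $\pm[d,d/\theta]$, and tends to $\alpha_\lambda$ at infinity. Its boundary values on $(d,d/\theta)$ from above and below are $\pm i\pi\varphi$. By Cauchy's formula,
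$$\xi(z)=\alpha_\lambda+\int\Big(\frac1{\zeta-z}+\frac1{\zeta+z}\Big)\varphi(\zeta)\,d\zeta .$$
Integrating from 0 and taking real parts gives, for real $z\ge0$,
$$\alpha_\lambda z+\int\log\Big|\frac{\zeta+z}{\zeta-z}\Big|\varphi(\zeta)\,d\zeta=\int_0^z\operatorname{Re}\xi.\tag{3.4}$$
The right side equals $U(z)$ on $[0,d]$, equals $1/2$ on $[d,d/\theta]$, and exceeds $1/2$ beyond.

Let $z_{l(z)}$ be a point nearest to $z$ among $z_1,\dots,z_k$. We claim that
$$\frac1N\sum_{j\ne l(z)}\log\Big|\frac{z_j+z}{z_j-z}\Big|$$
converges to the integral on the left of (3.4), uniformly for bounded $z\ge0$. If $|\zeta-z|$ is replaced by $\max(|\zeta-z|,\varepsilon)$ in both expressions, this follows from weak convergence and equicontinuity.

To remove the truncation, note that an interval of length $\varepsilon$ has $\varphi$-mass $O(\sqrt\varepsilon)$. Consequently
$$|z-z_j|\ge\tfrac12|z_{l(z)}-z_j|\ge C^{-1}\{j-l(z)\}^2/k^2 .$$
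The truncation thus changes each expression by $O(\sqrt\varepsilon\log(1/\varepsilon))$, and the claim follows.

The omitted factor of $\Phi$ is bounded away from zero at a fixed $x<d$. It always has modulus at most one, and its derivative at $z_l$ has modulus $1/(2z_l)$. Finally, $z^2|\Phi(z)|\le z^2n^{-\alpha_\lambda z}=O(1/n)$ uniformly for $z\ge1/\alpha_\lambda$. These facts give the three assertions. □

We record two consequences. First, $U$ is strictly convex with $U(0)=0$, $U(d)=1/2$ and $U'(0)=\alpha_\lambda/\theta$. In particular $U(x)/x\le1/5$. Since $\Sigma_Z=O(N)$, Lemmas 1(b) and 2 give, for $v\in V_Z$ and fixed $0<x<1/2$,
$$|v(s)|\le n^{U(x)+o(1)}e^{-xs}\|v\|_2,\qquad s\ge\tau.\tag{3.5}$$
So the range $s>N$ contributes a vanishing fraction of $\|v\|_2^2$, and
$$\|v\|_2\le CN^{1/2}\|v\|_\infty,\qquad v\in V_Z.\tag{3.6}$$
As $V_Z$ is translation invariant, (3.3) and (3.6) hold on every half-line $[\tau',\infty)$.

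Second,
$$\kappa^*(\lambda)=\tfrac12-U(c),\qquad\kappa^\circ(\lambda)=\max_{0\le x\le c}\{x/(2c)-U(x)\},\tag{3.7}$$
and the maximizer $x^\circ$ exceeds $1/2$. To see this, note that $\mathcal E_\theta(1)^2\ge2-\theta^2$, because an arc is at least as long as its chord. Also $(1-\theta^2u^2)/(1-u^2)<2-\theta^2$ for $u^2<1/2$. Hence $U'(x)<1/(2d)\le1/(2c)$ for $x<d/\sqrt2$.

For the next lemma let $S=\{c,z_1,\dots,z_k\}$. Call an element of $V_S$ *monic* if its coefficient of $e^{-cs}$ is 1. Let $T_0$ be a monic element of least supremum norm on $[\tau,\infty)$, and let $\delta=\|T_0\|_\infty$.

**Lemma 3.** *For any set of at most $k$ real nodes, there are a monic $T\in V_S$ and a number $\tau'\ge\tau$ with the following properties.*

*(a) $|T|\le\delta$ on $[\tau',\infty)$, and $T$ vanishes at every node below $\tau'$.*

*(b) No coefficient of $T$ exceeds the corresponding coefficient of $T_0$ in modulus.*

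*(c) For $s>c^{-1}\log(1/\delta)$, the function $T$ is positive and decreasing, $e^{cs}T(s)$ is increasing, and $T(s)\ge|v(s)|$ for every $v\in V_S$ with $\|v\|_\infty\le\delta$.*

*If there are no nodes, one may take $T=T_0$ and $\tau'=\tau$.*

*Proof.* We use Descartes' rule of signs. A nonzero sum of $\nu$ real exponentials has at most $\nu-1$ real zeros, counted with multiplicity. If it has that many, its coefficients are nonzero and alternate in sign.

Order the nodes as $s_1<s_2<\cdots$, and put $s_0=-\infty$ and $\tau_0=\tau$. We construct pairs $(T_j,\tau_j)$ with $\tau_j>s_j$. Each $T_j$ has least supremum norm on $[\tau_j,\infty)$ among monic elements vanishing at $s_1,\dots,s_j$, and this least norm is $\delta$.

*Shape of $T_j$.* The permitted perturbations of $T_j$ form a Haar space of dimension $k-j$ on $[\tau_j,\infty)$. Since $T_j$ vanishes at infinity, it is also optimal on a long compact subinterval; otherwise a small step toward a better element would reduce its norm on the half-line. By Chebyshev's alternation theorem, $T_j$ takes the values $\pm\delta$ alternately at $k-j+1$ points of $[\tau_j,\infty)$.

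The zeros between these points, together with $s_1,\dots,s_j$, are $k$ in number. They are therefore simple, and there are no others. It follows that the coefficient of $e^{-z_ls}$ in $T_j$ has sign $(-1)^l$, and that $T_j$ has sign $(-1)^{k-j}$ on $(s_j,\tau_j]$.

Rolle's theorem places all $k-1$ zeros of $(e^{cs}T_j)'$ between zeros of $T_j$. So $e^{cs}T_j$ increases from 0 to 1 to the right of the last zero. The last alternation point is therefore at most $c^{-1}\log(1/\delta)$. Similarly, $T_j'$ has at most one zero to the right of the last zero of $T_j$, so $T_j$ decreases after its last alternation point.

*Induction step.* If no node remains, or if $s_{j+1}\ge\tau_j$, stop and take $(T,\tau')=(T_j,\tau_j)$. Then (a) holds.

Otherwise impose a further zero at $s_{j+1}$. The least norm on $[y,\infty)$ under the new constraints is continuous in $y$, is at least $\delta$ at $y=\tau_j$, and tends to zero as $y\to\infty$. Choose $\tau_{j+1}\ge\tau_j$ at which it equals $\delta$. This defines $T_{j+1}$.

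The difference $\Gamma=T_{j+1}-T_j$ involves only the $k$ exponents $z_l$. It vanishes at $s_1,\dots,s_j$ and has strict sign $(-1)^{k-j-1}$ at $s_{j+1}$. Since $|T_j|\le\delta$ on $[\tau_{j+1},\infty)$, $\Gamma$ weakly alternates in sign at the $k-j$ alternation points of $T_{j+1}$. It thus has $k-j-1$ zeros, counted with multiplicity, in the closed interval that these points span.

This accounts for all $k-1$ possible zeros. Starting from the sign at $s_{j+1}$, we find that $\Gamma>0$ beyond the last alternation point. Its coefficient of $e^{-z_ls}$ therefore has sign $(-1)^{l-1}$, opposite to the common sign of the coefficients of $T_j$ and $T_{j+1}$. So each step reduces the moduli of these coefficients, which proves (b).

Each step also increases the function for $s>c^{-1}\log(1/\delta)$. Finally, if $\|v\|_\infty<\delta$, then $T_0\pm v$ has $k$ zeros between the alternation points of $T_0$ and is positive beyond them. Passing to the limit $\|v\|_\infty=\delta$ completes (c). □

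The last lemma relates $h_t^\circ$ to the bias curve. With $\mu=(\mu_++\mu_-)/2$, put
$$G(s)=e^{ps}b(e^{-s})=D+\int M(\beta)e^{-(\beta-p)s}\mu(d\beta),$$
$$J(s)=\sigma^2Qe^s/n+e^{-2ps}G(s)^2,\qquad W=2G(pG-G').$$

**Lemma 4.** *For large $n$, $J$ has a unique minimizer $s(m)=N/(2c)+O(1)$ on $[\log(1/\bar h),\infty)$, and*
$$2c\,s(m)=N+\log\frac{W(s(m))}{\sigma^2Q},\qquad\log h_t^\circ=-s(m)+O(n^{-1/4}).\tag{3.8}$$
*Suppose that $|\hat G-G|+|\hat G'-G'|\le\varepsilon_n\to0$ on $|s-N/(2c)|\le\log N$. If $\hat G$ replaces $G$ in $J$, every minimizer on that interval is $s(m)+O(\varepsilon_n)$.*

*Proof.* The function $h^{-1}K((t-x)/h)m(x)$ is continuous, and its derivative has total variation $O(h^{-2})$. The trapezoidal and rectangle rules give, for $1/n\le h\le\bar h$,
$$E\hat m_h(t)=m(t)+b(h)+O((nh)^{-2}),\qquad\operatorname{Var}\hat m_h(t)=\frac{\sigma^2Q}{nh}\{1+O((nh)^{-1})\}.\tag{3.9}$$
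Since $J\ge\sigma^2Q/n$, the mean squared error at $h=e^{-s}\ge n^{-1/2}$ is $J(s)\{1+O(n^{-1/2})\}$.

We have $\ell\le|G|\le C$, $|G'|\le C/s$ and $|G''|\le C/s^2$. The bounds on $|G|$ confine all the minimizers in question to $s=N/(2c)+O(1)$. On this range $J''\asymp J$, $W\asymp1$ and $W'=O(1/N)$. This gives uniqueness and the second part of (3.8), and the first part is the equation $J'=0$.

The perturbed minimizer is interior, so it satisfies the same equation with $W+O(\varepsilon_n)$ in place of $W$. Subtracting the two equations finishes the proof. □

We can now prove the Theorem.

*Upper bounds.* Let $0<\lambda<\infty$. Let $I$ denote interpolation from $V_Z$ at the points $s_j$ of Section 2. Because these points maximize the determinant, each Lagrange basis function has supremum norm 1.

Applying (3.5) and (3.6) to these functions and letting $x\downarrow0$ gives $s_j\le N\{\alpha_\lambda/\theta+o(1)\}$. By (3.3) the $s_j$ are at least $1/(CN)$ apart. So the grid lies in the stated range and satisfies (2.4) for large $n$.

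For a signed measure $\nu$ with $\|\nu\|\le C$ we can write
$$F(s):=e^{-s/2}\{m(t)+b(e^{-s})\}=m(t)e^{-s/2}+De^{-cs}+\int_{[d,\infty)}e^{-zs}\nu(dz).$$
By (2.7), $\hat F(s)=\sum\hat a_\zeta e^{-\zeta s}$ interpolates the values $h_j^{1/2}\hat m_{h_j}(t)$. By (3.9) these differ from $F(s_j)$ by variables with second moment $O(1/n)$. Thus
$$\hat F-F=v-\int R_z\,\nu(dz),\qquad R_z=e^{-zs}-Ie^{-zs},$$
where $v\in V_Z$ and, by (3.6), $E\|v\|_2\le n^{-1/2+o(1)}$.

If $z\in Z$ then $R_z=0$. Otherwise $R_z=r_z-Ir_z$, with $r_z$ as in Lemma 1(c) for the set $Z$. By (3.3), $\|r_z\|_\infty\le CN^{1/2}|\Phi(z)|$, and then (3.6) gives $\|R_z\|_2\le CN^2|\Phi(z)|$.

Fix $1/2<x<c$. Apply Lemma 1(b) to $v$ with the set $Z$, and to $R_z$ with the set $Z\cup\{z\}$. For both sets $|\Phi_S(x)|\ge C^{-1}|\Phi(x)|$, uniformly in $z\ge d$. Keeping only the exponents above $x$ turns $\hat F-F$ into $e^{-cs}(\hat G-G)$, where $\hat G(s)=e^{ps}\hat b(e^{-s})$. Lemma 2 therefore yields
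$$E\sup_{|s-N/(2c)|\le\log N}\big(|\hat G-G|+|\hat G'-G'|\big)\le n^{U(x)-x/(2c)+o(1)}.$$
Take $x$ near $x^\circ$. Markov's inequality, Lemma 4 and (3.2) prove (U) for $h_t^\circ$. If $\gamma>0$, Lemma 1(a) at $\zeta=c$ gives in the same way $E|\hat D-D|\le n^{U(c)-1/2+o(1)}$. Since $|D|\ge\ell$, this proves (U) for $h_t^*$.

These selectors use only responses within $n^{-\alpha_\lambda}$ of $t$, so they also serve for part (ii). For $\lambda=\infty$, use a large finite $\lambda$ and continuity. Whenever the exponent is zero, the rule $\hat h=n^{-1/(2c)}$ suffices.

There remains the case $\lambda=0$, $\gamma>0$. Put $g=n^{-1/(2d)}$. By (3.9), $\{\hat m_{2g}(t)-\hat m_g(t)\}/\{(2^p-1)g^p\}$ estimates $D$ with root mean square error $O(n^{-\gamma/(2d)})$. Also $G-D$ and $G'$ are $O(e^{-\gamma s})$, so (3.8) gives $h_t^\circ/h_t^*-1=O(n^{-\gamma/(2c)}+n^{-1/4})$. Substituting the estimate in (1.1) proves (U) for both targets.

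*Construction of two alternatives.* For the lower bounds we may assume $\gamma>0$. Indeed $\mathcal M_\gamma\subset\mathcal M_0$, the exponents are continuous in $\gamma$, and the window in (ii) grows with $\gamma$.

Let $0<\lambda<\infty$ and $k/N\to\lambda$. Take any grid of at most $k$ bandwidths, and apply Lemma 3 to the nodes $-\log h_j$. Let $r=r_c$ be the function of Lemma 1(c) for the set $\{z_1,\dots,z_k\}$.

Since $r$ is monic, $\delta\le\|r\|_\infty\le n^{-U(c)+o(1)}$. In the other direction, Lemma 1(a) and (3.6) applied to $T_0$ give $1\le\delta n^{U(c)+o(1)}$. Hence
$$\delta=n^{-U(c)+o(1)},\qquad\|r\|_\infty=\delta n^{o(1)}.\tag{3.10}$$
By (3.6) and Lemmas 1(a), 2 and 3(b), every coefficient of $T$ is at most $\delta n^{1/2+o(1)}$ in modulus.

Next we bound $T$ from below, by the tilting argument of the Gärtner–Ellis theorem. Either $x^\circ=c$ or $U'(x^\circ)=1/(2c)$. Strict convexity and $U(c)<1/2$ show that in both cases
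$$U(c)/c<U'(x^\circ)\le1/(2c),\qquad U(x^\circ)+(c-x^\circ)U'(x^\circ)=\tfrac12-\kappa^\circ(\lambda).\tag{3.11}$$
Take $x_1<x<x_2<x^\circ$, all close to $x^\circ$, and put $y_i=U'(x_i)$. Then $U(c)/c<y_1<y_2<1/(2c)$. Lemma 1(b) and (c) give
$$\int_\tau^\infty e^{xs}r(s)\,ds=\delta n^{U(x)+o(1)},\qquad|r(s)|\le\delta n^{U(x_i)+o(1)}e^{-x_is}.$$
The parts of the integral below $Ny_1$ and above $Ny_2$ are at most $\delta n^{U(x_i)+(x-x_i)y_i+o(1)}$, with $i=1$ and $i=2$ respectively. By strict convexity they are negligible. So some $\bar s\in[Ny_1,Ny_2]$ satisfies $e^{x\bar s}|r(\bar s)|\ge\delta n^{U(x)-o(1)}$.

By (3.10), $\bar s>c^{-1}\log(1/\delta)$ for large $n$. Lemma 3(c) with $v=\delta r/\|r\|_\infty$ then shows that
$$e^{cs}T(s)\ge\delta n^{U(x)+(c-x)y_1-o(1)},\qquad s\ge Ny_2.$$

Fix a small $\eta>0$, and put
$$H=n^{-1/2-\eta}T/\delta=\sum_{\zeta\in S}H_\zeta e^{-\zeta s},\qquad\Delta(s)=e^{cs}H(s).$$
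If $x_1$ is close enough to $x^\circ$, the preceding bounds and (3.11) give, for large $n$,
$$\sum_\zeta|H_\zeta|\le n^{-\eta+o(1)},\qquad H_c\ge n^{-\kappa^*(\lambda)-2\eta},\tag{3.12}$$
$$n^{-\kappa^\circ(\lambda)-2\eta}\le\Delta(s)=o(1),\qquad0\le\Delta'(s)\le c\Delta(s)\qquad(s\ge Ny_2).\tag{3.13}$$

Choose $a$ with $\ell/|M(p)|<a<L$, and define
$$m_0(t+u)=au^p,\qquad m_1(t+u)=au^p+f(u),\qquad f(u)=\sum_{\zeta\in S}\frac{H_\zeta|u|^{\zeta-1/2}}{M(\zeta-1/2)}.$$
By (2.1) the denominators are bounded away from zero, since $S\subset[c,d/\theta]$. The functions $G$ belonging to $m_0$ and $m_1$ are $D_0=aM(p)$ and $D_0+\Delta$. By (3.12), both $m_0$ and $m_1$ lie in $\mathcal M_\gamma$ for large $n$.

Their values of $\log h_t^*$ differ by at least $H_c/C$. The function $W$ is constant for $m_0$, and for $m_1$ it differs from that constant by
$$2D_0(2p\Delta-\Delta')+O(\Delta^2).$$
Because $2p>c$, (3.13) bounds the modulus of this quantity below by $\Delta/C$. By (3.8) and (3.2), the two values of $\log h_t^\circ$ differ by at least $n^{-\kappa^\circ(\lambda)-2\eta}/C$.

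*The grid cannot distinguish the alternatives.* We first invert the smoothing operation. Associate with $g\in L^2(\mathbb R)$ the even function $|u|^{-1/2}g(-\log|u|)$, whose squared $L^2$ norm is twice that of $g$. Its kernel average at bandwidth $h=e^{-s}$, multiplied by $h^{1/2}$, is
$$(\mathcal Kg)(s)=2\int_0^1K(u)u^{-1/2}g(s-\log u)\,du.$$
This convolution multiplies $e^{-zs}$ by $M(z-1/2)$ for imaginary $z$. By (2.1),
$$\frac1{M(z-1/2)}=\Pi(z)+\sum_{i=1}^{p/2-1}\frac{\omega_i}{2i+1/2-z},$$
for a polynomial $\Pi$ of degree $q+1$ and constants $\omega_i$. Suppose that $B$ is smooth and that $B,B',\dots,B^{(q+1)}$ lie in $L^2(\mathbb R)$. Then $\mathcal Kg=B$ is solved by
$$g(s)=\Pi(-d/ds)B(s)+\sum_i\omega_i\int_{-\infty}^se^{-(2i+1/2)(s-y)}B(y)\,dy,\tag{3.14}$$
and the norm of $g$ is at most a constant times the sum of the norms of these derivatives.

By (3.3) and Taylor's formula, $|H^{(i)}|\le C_iN^in^{-1/2-\eta}$ on $[\tau'-1/N,\infty)$. The interval $[\tau'-1/N,\tau']$ contains an open interval of length $1/\{N(k+1)\}$ that is free of nodes. Let $\chi$ be a rescaled smooth step rising from 0 to 1 across it. By Lemma 3(a), $\chi H=H$ at every node.

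Apply (3.14) to $B=\chi H$, using (3.6) on $[\tau',\infty)$. We obtain an even function $\tilde f$ that has the same kernel averages as $f$ at all the grid bandwidths and satisfies
$$\|\tilde f\|_{L^2(\mathbb R)}\le n^{-1/2-\eta+o(1)}.\tag{3.15}$$

Any linear combination of the grid estimates has the form $n^{-1}\sum\psi(i/n-t)Y_i$, where $\psi$ is a combination of the functions $K(\cdot/h_j)$. Thus $\int\psi f=\int\psi\tilde f$. The support of $\psi$ splits into at most $2k$ intervals $\mathcal I$ of length at least $N/n$, on each of which $\psi$ is a polynomial of bounded degree. The supremum and variation of $\psi$ on $\mathcal I$ are therefore at most $C|\mathcal I|^{-1/2}\|\psi\|_{L^2(\mathcal I)}$.

Comparing sums with integrals, we find that the variance of the combination is $n^{-1}\sigma^2\|\psi\|_{L^2}^2\{1+O(1/N)\}$. Its means under $m_0$ and $m_1$ differ by at most
$$\Big|\int\psi\tilde f\Big|+\frac Cn\sum_{\mathcal I}|\mathcal I|^{-1/2}\|\psi\|_{L^2(\mathcal I)}\sum_\zeta|H_\zeta|\le n^{-1/2-\eta+o(1)}\|\psi\|_{L^2}.$$
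With normal errors, the Kullback–Leibler divergence between the two laws of the grid estimates is half the supremum over $\psi$ of the squared mean difference divided by the variance. It tends to zero, and so does the total variation distance.

On the other hand, for either target and its exponent $\kappa$, the events $|\hat h/h_t-1|\le n^{-\kappa-3\eta}$ for $m_0$ and for $m_1$ are disjoint for large $n$. As $\eta$ is arbitrary, this proves (L) in part (i) for $0<\lambda<\infty$. For $\lambda=0$, apply the result with a small positive $\lambda$ and use continuity.

*Rules based on a window.* It remains to prove (L) in part (ii), which includes the case $\lambda=\infty$ of part (i). Use the construction above with no nodes and with parameter $\lambda'$, where $\lambda'=\lambda$ if $\lambda$ is finite and $\lambda'$ is large and finite otherwise.

Replace $H(s)$ by $H(s+y_0)$, where $y_0=(\alpha_{\lambda'}-\alpha_\lambda)N+1$. The new function is bounded by $n^{-1/2-\eta}$ on $[\alpha_\lambda N-1,\infty)$. We can choose $\lambda'$ so that $e^{-cy_0}\ge n^{-\eta}$ for large $n$. Since the exponents are nondecreasing in $\lambda$, (3.12) and (3.13) remain true with $3\eta$ in place of $2\eta$.

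Define $f$ from the new $H$. Let $\chi$ rise across $[\alpha_\lambda N-1,\alpha_\lambda N]$, and obtain $\tilde f$ from (3.14) with $B=\chi H$, so that (3.15) holds. In (3.14), write each integral as the integral over $\mathbb R$ minus that over $(s,\infty)$. For $|u|\le n^{-\alpha_\lambda}$ this gives
$$\tilde f(u)=f(u)+\sum_{i=1}^{p/2-1}u^{2i}\,\omega_i\int e^{(2i+1/2)y}\chi(y)H(y)\,dy.$$
The added coefficients are $O(\sum|H_\zeta|)$, because $2i+1/2<c$.

Add this polynomial to $m_1$. Doing so changes neither $b$ nor $D$, and it keeps $m_1$ in $\mathcal M_\gamma$. The sum of $(m_1-m_0)^2$ over the design points in the window is at most $n\|\tilde f\|_{L^2}^2+o(1)$, which tends to zero. The same two-point argument proves (L). □

Setting $\lambda=\infty$ in part (ii) and maximizing in (3.1) gives the unrestricted exponents in closed form.

**Corollary.** *Under the conditions of the Theorem, the optimal exponent among all rules is $\pi^{-1}\arccos\rho$ for $h_t^*$. It is the same for $h_t^\circ$ if*
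$$\gamma\ge\gamma_0:=(p+\tfrac12)\{(1+4/\pi^2)^{1/2}-1\}.$$
*If $\gamma<\gamma_0$, the exponent for $h_t^\circ$ is strictly larger and equals*
$$\frac1\pi\arcsin\frac{2\rho}\pi+\frac12\Big\{\Big(\frac1{\rho^2}-\frac4{\pi^2}\Big)^{1/2}-1\Big\}.$$
*At $\gamma=0$ the exponents for $h_t^*$ and $h_t^\circ$ are $0$ and $.10525\ldots$, for every $p$.*

## 4. NUMERICAL VALUES

Table 1 evaluates (3.1) for second order kernels, for which $\gamma_0\approx.464$. The middle pair of columns corresponds to eccentricity $1/2$. It shows that most of the possible gain in the exponent is reached at a small value of $\lambda$.

**Table 1. Optimal Exponents on $\mathcal M_\gamma$ for $p=2$**

| $\gamma$ | $\lambda=0$, both targets | $\lambda\approx.103$, $h_t^*$ | $\lambda\approx.103$, $h_t^\circ$ | $\lambda=\infty$, $h_t^*$ | $\lambda=\infty$, $h_t^\circ$ |
|---|---|---|---|---|---|
| 0 | 0 | 0 | .094 | 0 | .105 |
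| .25 | .045 | .128 | .134 | .137 | .145 |
| .5 | .083 | .176 | .176 | .186 | .186 |
| 1 | .143 | .235 | .235 | .247 | .247 |

Eubank and Schucany compare their rate with the $n^{-1/10}$ rate of global cross-validation. For $p=2$, the exponent (1.2) exceeds $1/10$ only when $\gamma>5/8$. On $\mathcal M_\gamma$, a sufficiently large multiple of $\log n$ bandwidths estimates $h_t^\circ$ faster than $n^{-1/10}$ for every $\gamma\in[0,1]$.

## 5. CONCLUSIONS

For mixtures of real powers and the kernels of Section 2, we have determined at the level of exponents how far the method of Eubank and Schucany can be improved. Their limiting exponent is the best available from $o(\log n)$ predetermined bandwidths. Larger grids improve it according to (3.1), and interpolation by suitably chosen powers attains the improvement. For small $\gamma$ the exact optimal bandwidth is easier to estimate than its asymptotic approximation.

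The results leave factors $n^{o(1)}$ undetermined. These may dominate at moderate sample sizes, and we make no claim about finite sample performance. The selectors use the value of $\gamma$, and adaptation to it has not been studied. Finally, the alternative built in Lemma 3 depends on the grid. Randomized or sequentially chosen grids remain subject to the Corollary, but whether they can beat (3.1) at a finite $\lambda$ is open.

## REFERENCES

Borwein, P. and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, New York: Springer-Verlag.

Brown, H. J. and Grabovsky, Y. (2024), "On Feasibility of Extrapolation of Completely Monotone Functions," arXiv:2401.15178.

Donoho, D. L. and Liu, R. C. (1991), "Geometrizing Rates of Convergence, III," *The Annals of Statistics*, 19, 668-701.

Eubank, R. L. and Schucany, W. R. (1990), "Adaptive Bandwidth Choice for Kernel Regression," Technical Report SMU/DS/TR/241, Southern Methodist University.

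Fan, J., Hall, P., Martin, M. A. and Patil, P. (1996), "On Local Smoothing of Nonparametric Curve Estimators," *Journal of the American Statistical Association*, 91, 258-266.

Hall, P. (1993), "On Plug-in Rules for Local Smoothing of Density Estimators," *The Annals of Statistics*, 21, 694-710.

Hazelton, M. L. (1999), "An Optimal Local Bandwidth Selector for Kernel Density Estimation," *Journal of Statistical Planning and Inference*, 77, 37-50.

Müller, H. G. (1984), "Smooth Optimum Kernel Estimators of Densities, Regression Curves and Modes," *The Annals of Statistics*, 12, 766-774.

Newman, D. J. (1976), "Derivative Bounds for Müntz Polynomials," *Journal of Approximation Theory*, 18, 360-362.

Oates, C. J., Karvonen, T., Teckentrup, A. L., Strocchi, M. and Niederer, S. A. (2024), "Probabilistic Richardson Extrapolation," arXiv:2401.07562.

Pinkus, A. (1985), *n-Widths in Approximation Theory*, Berlin: Springer-Verlag.

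Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Ruppert, D. (1997), "Empirical-Bias Bandwidths for Local Polynomial Nonparametric Regression and Density Estimation," *Journal of the American Statistical Association*, 92, 1049-1062.

Saff, E. B. and Totik, V. (1997), *Logarithmic Potentials with External Fields*, Berlin: Springer-Verlag.

Schucany, W. R. (1995), "Adaptive Bandwidth Choice for Kernel Regression," *Journal of the American Statistical Association*, 90, 535-540.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *The Annals of Statistics*, 8, 1348-1360.
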